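# ROBUST NESTEDNESS OF GREEDY SPARSE REPRESENTATION ALGORITHMS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Mailhé, Sturm and Plumbley proved that if Orthogonal Matching Pursuit (OMP) is optimal on every support of size $s$, then it is optimal on every smaller support. We remove the requirement that every support succeed. From the number of supports of size $s$ on which OMP fails, we bound the number of failing supports of each smaller size, and also the number of supports with a failing subset. The bounds hold for any dictionary and any allowed number of wrong atoms, and we construct normalized dictionaries that attain them. In particular, with $N$ atoms, optimality on a proportion $q>s/N$ of the supports of size $s$ implies optimality on a proportion at least $\big(\frac{qN-s}{N-s}\big)^{k/s}$ of the supports of size $k$, together with all their subsets. The threshold $s/N$ is exact. We also show that local nestedness, which is false in general, fails on at most a proportion $s/N$ of the supports.

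***Index Terms*—** Sparsity, Orthogonal Matching Pursuit, Exact Recovery Condition, Partial shadows, Performance analysis and bounds

## 1. INTRODUCTION

Orthogonal Matching Pursuit (OMP) [1] builds a sparse representation of a signal by selecting atoms from a dictionary one at a time. The supports on which it never errs are described by Tropp's Exact Recovery Condition (ERC) [2]. One expects recovery to become easier as the support shrinks. Mailhé, Sturm and Plumbley showed that this is false for individual supports but true globally: success on *all* supports of size $s$ implies success on all smaller ones [3].

That statement no longer applies once a single support fails. It also excludes the regime where OMP may select some wrong atoms, although extra iterations are what gives recovery guarantees with $O(s\log N)$ measurements [4]. What can be said if OMP succeeds on half of the supports of size $s$? How often can a successful support contain a failing one?

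Our main result, Theorem 6, answers both questions. It contains the global nestedness theorem of [3] as the case of no failing support and no wrong atom. For example, take any dictionary of $10^4$ atoms for which OMP is optimal on half of the supports of size 100. Then OMP is optimal on at least 93% of the supports of size 10, and on all their subsets.

Section 2 recalls earlier work and Section 3 proves an ancillary counting inequality. Section 4 contains the nestedness results and the dictionaries that show their sharpness.

## 2. STATE OF THE ART

A dictionary $\mathbf\Phi=(\boldsymbol\varphi_i)_{1\le i\le N}$ is a family of unit vectors of $\mathbb C^M$. A support is a set $\Gamma\subseteq[1,N]$. We write $|\Gamma|$ for its size and $\mathbf\Phi_\Gamma$ for the corresponding subdictionary.

### 2.1. Greedy algorithms and exact recovery

An algorithm of the General MP class [5] repeatedly selects an atom whose correlation with the current residual has maximal modulus. Its approximation of the signal always lies in the span of the selected atoms. For OMP, that approximation is the orthogonal projection of the signal on this span. We run OMP until the residual vanishes, at which point it returns the coefficients of the signal on the selected atoms. Ties may be broken in any way, so one signal can have several runs.

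**Theorem 1** (Exact Recovery Condition [2, 5])**.** *Let $\mathbf\Phi_\Gamma$ have full column rank. If*

$$\max_{i\notin\Gamma}\|\mathbf\Phi_\Gamma^\dagger\boldsymbol\varphi_i\|_1<1,\tag{ERC}$$

*then General MP algorithms select only atoms of $\Gamma$ on signals in $\operatorname{span}(\mathbf\Phi_\Gamma)$. Otherwise, that span contains a nonzero signal for which an atom outside $\Gamma$ has maximal correlation.*

Following the way this equivalence is used in [3], we call OMP *optimal* for $\Gamma$ if it recovers every vector supported within $\Gamma$ without selecting an atom outside $\Gamma$. This amounts to full rank and the ERC.

### 2.2. Nested supports

**Theorem 2** (Nestedness [3, Theorems 6 and 7])**.** *OMP can be optimal for a support and not for one of its subsets. However, if it is optimal for all supports of a size $s\le\operatorname{rank}(\mathbf\Phi)<N$, then it is optimal for all smaller supports.*

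The same authors also considered non-normalized dictionaries [6, 7]. Other works relax recovery conditions when part of the support is already known [8, 9]. We know of no earlier version of Theorem 2 that allows failing supports of size $s$.

### 2.3. Shadows and ultrametric matrices

For a property inherited by subsets, different sizes are compared by the Kruskal–Katona theorem [10, 11] and its corollary by Bollobás and Thomason [12]. Theorem 2 shows that optimality is not such a property.

What we need instead is a bound on *partial shadows*, which were introduced by Bollobás and Eccles [13]. After taking complements, their problem is to minimize the size of a family $\mathcal C$ of $(r+1)$-sets when each member of a family $\mathcal B$ of $r$-sets lies in at least $d$ members of $\mathcal C$. They observed that the Kruskal–Katona bound can fail in this setting. Fitch obtained exact values in ranges where $|\mathcal B|$ is large in terms of $d$ [14]. Chao and Yu proved that $|\mathcal B|=\binom yd$, with $y\ge d$ real, implies $|\mathcal C|\ge\binom y{d-1}$ [15]. On the example of the introduction, their inequality would give about 64% instead of 93%, so we prove another one in Section 3.

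Our examples use one more known result. A symmetric nonnegative matrix $\mathbf C$ is *strictly ultrametric* if $C_{ij}\ge\min(C_{il},C_{lj})$ for all $i,j,l$, and each diagonal entry is positive and strictly larger than the other entries of its row. Its principal submatrices $\mathbf C_A$ are then strictly ultrametric too.

**Theorem 3** (Ultrametric matrices [16, 17])**.** *A strictly ultrametric matrix is positive definite. Its inverse has nonpositive off-diagonal entries and positive row sums.*

## 3. AN INEQUALITY FOR PARTIAL SHADOWS

For integers $\rho\ge1$ and $0\le z\le m$, the number of $\rho$-subsets of an $m$-set that meet a fixed $z$-subset is

$$G(m,\rho,z)\triangleq\binom m\rho-\binom{m-z}\rho=\sum_{i=1}^z\binom{m-i}{\rho-1}.\tag1$$

We extend $G$ to real $z\in[0,m]$ by linear interpolation between consecutive integers, and we set $G=0$ for $\rho\le0$. Then $G$ is nondecreasing and concave in $z$. For $1\le\rho\le m$, it increases strictly until $z=m-\rho+1$, where it reaches $\binom m\rho$. For $z\le m-1$, Pascal's rule gives

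$$G(m,\rho,z)=G(m-1,\rho-1,z)+G(m-1,\rho,z).\tag2$$

The next proof splits a family according to one element, as in classical proofs of the Kruskal–Katona theorem such as [18]. Its last case uses an averaging argument inspired by Keevash [19].

**Theorem 4** (Partial shadows)**.** *Let $\mathcal B$ be a family of $r$-subsets and $\mathcal C$ a family of $(r+1)$-subsets of a finite set $V$. Assume that each member of $\mathcal B$ lies in at least $d$ members of $\mathcal C$, where $d\ge0$ is an integer. Then for any integer $1\le\rho\le r$ and any real $z\in[0,d]$,*

$$|\mathcal B|\ge G(\rho+d,\rho,z)\ \Longrightarrow\ |\mathcal C|\ge G(\rho+d,\rho+1,z).$$

*Proof.* Let $b=|\mathcal B|$, $c=|\mathcal C|$ and $m=\rho+d$. Define a continuous piecewise linear function $L_{\rho,d}$ on $[0,\infty)$ as follows. It vanishes at $0$. For $j=d,d-1,\dots,1$ in that order, it has slope $j/\rho$ on an interval of length $\binom{\rho+j-1}{\rho-1}$. It is constant afterwards. This function is nondecreasing and concave, hence subadditive. By (1),

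$$L_{\rho,d}\big(G(m,\rho,z)\big)=G(m,\rho+1,z)\qquad(0\le z\le m).\tag3$$

So it suffices to prove $c\ge L_{\rho,d}(b)$. We do so by induction on $|V|$, for all $r,\rho,d$ at once.

The cases $b=0$, which includes $V=\emptyset$, and $d=0$ are trivial. Two members of $\mathcal B$ lie in at most one common member of $\mathcal C$. Hence $c\ge\sum_{i=1}^b\max(d-i+1,0)=L_{1,d}(b)$, which settles $\rho=1$.

Now let $\rho\ge2$ and $b,d\ge1$. Put $P=\binom{m-1}{\rho-1}$ and $Q=\binom{m-1}\rho=Pd/\rho$. Then $L_{\rho-1,d}(P)=Q$, and

$$L_{\rho,d}(j)=\begin{cases}jQ/P,&j\le P\\ Q+L_{\rho,d-1}(j-P),&j\ge P.\end{cases}\tag4$$

The function $L_{\rho,d}$ is constant beyond the integer $G(m,\rho,d)$. After discarding members of $\mathcal B$ if necessary, we may thus write $b=G(m,\rho,z)$ with $0<z\le d$. Define

$$c^*=G(m,\rho+1,z),\qquad\beta=G(m-1,\rho-1,z),\qquad\gamma=G(m-1,\rho,z).$$

We must show that $c\ge c^*$. We have $0<\beta\le P$, and (2) and (3) give

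$$b=\beta+\gamma,\qquad L_{\rho-1,d}(\beta)=\gamma,\qquad c^*=\gamma+L_{\rho,d-1}(\gamma).\tag5$$

For $v\in V$, let $b_v$ and $c_v$ count the members of $\mathcal B$ and $\mathcal C$ that contain $v$. Removing $v$ from those members gives two families on $V\setminus\{v\}$ that satisfy the hypothesis with parameters $(r-1,d)$. The members that avoid $v$ satisfy it with parameters $(r,d-1)$. By induction,

$$c_v\ge L_{\rho-1,d}(b_v),\qquad c-c_v\ge L_{\rho,d-1}(b-b_v).\tag6$$

*Case 1: $\beta\le b_v\le P$ for some $v$.* The function $f(j)=L_{\rho-1,d}(j)+L_{\rho,d-1}(b-j)$ is concave on $[\beta,\min(P,b)]$, and $f(\beta)=c^*$ by (5). If $b\ge P$, then $f(P)=c^*$ by (4). If $b<P$, then $f(b)\ge bQ/P=c^*$ by the concavity of $L_{\rho-1,d}$. In both situations $c\ge f(b_v)\ge c^*$.

*Case 2: $b_v>P$ for some $v$.* We first note that $c_v\ge L_{\rho,d}(b_v)$. If $\rho\le r-1$, this is the induction hypothesis. If $\rho=r$, counting inclusions gives $rc_v\ge db_v$, while $L_{r,d}(b_v)\le db_v/r$. Now (4), (6) and subadditivity give

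$$c\ge Q+L_{\rho,d-1}(b_v-P)+L_{\rho,d-1}(b-b_v)\ge Q+L_{\rho,d-1}(b-P)=c^*.$$

*Case 3: $b_v<\beta$ for all $v$.* Put $\kappa=\gamma/\beta$. By (5), (6) and concavity, $c_v\ge\kappa b_v$. Summing over $v$ gives $(r+1)c\ge\kappa rb$. Since $r\ge\rho$, it follows that

$$(\rho+1)c\ge\kappa\rho b.\tag7$$

For integer $z$, formula (1) gives $\rho b=m\beta+z(P-\beta)$ and $(\rho+1)c^*=m\gamma+z(Q-\gamma)$. In general, write $z=z_0+\theta$ with $z_0$ an integer and $0<\theta\le1$. Let $\beta_1,\gamma_1$ be the values of $\beta,\gamma$ at $z_0+1$. Interpolating the two identities gives

$$\begin{aligned}\rho b&=m\beta+z_0(P-\beta)+\theta(P-\beta_1),\\(\rho+1)c^*&=m\gamma+z_0(Q-\gamma)+\theta(Q-\gamma_1).\end{aligned}$$

The points $(\beta,\gamma)$, $(\beta_1,\gamma_1)$ and $(P,Q)$ lie in this order on the graph of $L_{\rho-1,d}$, whose slopes to the right of $\beta$ are at most $\kappa$. So $Q-\gamma\le\kappa(P-\beta)$ and $Q-\gamma_1\le\kappa(P-\beta_1)$. Hence $(\rho+1)c^*\le\kappa\rho b$, and (7) gives $c\ge c^*$. □

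## 4. ROBUST NESTEDNESS OF RECOVERY ALGORITHMS

Throughout this section, the integer $t\ge0$ is the number of wrong atoms allowed, and

$$\tau\triangleq t+1,\qquad n\triangleq N-\tau.$$

### 4.1. Notions of optimality and failure

**Definition 4.1** ($t$-optimality)**.** *OMP is* $t$-optimal *for $\Gamma$ if, for every $\mathbf x$ supported within $\Gamma$, every run on $\mathbf{\Phi x}$ returns $\mathbf x$ and selects at most $t$ atoms outside $\Gamma$. Otherwise $\Gamma$* fails. *We write $b_k$ for the number of failing supports of size $k$, and $u_k$ for the number of supports of size $k$ that have a failing subset, proper or not.*

Thus $0$-optimality is optimality, and $t$-optimality gives recovery within $|\Gamma|+t$ iterations. Failure need not pass to all supersets, but it does pass to a specific family of them. For $t=0$, this observation is the core of the proof of global nestedness in [3].

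**Theorem 5** (Witnesses of failure)**.** *For every failing support $K$, there is a set $W(K)$ of at most $\tau$ indices, disjoint from $K$, such that every superset of $K$ disjoint from $W(K)$ fails.*

*Proof.* Consider a vector supported within $K$ and a run that violates Definition 4.1. If the run returns a wrong vector, take $W(K)=\emptyset$. Otherwise, let $W(K)$ consist of $\tau$ atoms that it selects outside $K$. The same vector and run show the failure of every superset in question. □

### 4.2. Results for OMP, the ERC and General MP

**Theorem 6** (Robust nestedness for OMP)**.** *Let $\mathbf\Phi$ be any dictionary, let $0\le a<s\le n$ be integers, and let $z$ be real with $0\le z<n-s+1$. If*

$$b_s\le G(n-a,s-a,z),\tag8$$

*then for every $k\le s$,*

$$b_k\le G(n-a,k-a,z)\qquad\text{and}\qquad u_k\le G(N-a,k-a,z).\tag9$$

*Proof.* By Theorem 5, a failing support of size $k\le a$ would have at least $\binom{n-k}{s-k}\ge\binom{n-a}{s-a}$ failing supersets of size $s$. This contradicts (8) because $z<n-s+1$. So $b_k=0$ for $k\le a$.

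For $a<k<s$, we use downward induction on $k$. By Theorem 5, each failing support of size $k$ lies in at least $d=n-k$ failing supports of size $k+1$. Note that $z<d$. Suppose that $b_k>G(n-a,k-a,z)$. Then $b_k\ge G(n-a,k-a,z')$ for some $z'\in(z,d]$. Theorem 4 with $r=k$ and $\rho=k-a$ gives

$$b_{k+1}\ge G(n-a,k+1-a,z')>G(n-a,k+1-a,z),$$

which contradicts the bound at size $k+1$. This proves the first inequality.

For the second, fix a total order on all supports. Let $\Gamma$ have size $k$ and a failing subset, and let $K$ be its first failing subset. The support $\Gamma'=\Gamma\setminus W(K)$ fails by Theorem 5. Since $K\subseteq\Gamma'\subseteq\Gamma$, the first failing subset of $\Gamma'$ is also $K$. So $\Gamma'$ determines $W(K)$, and $\Gamma$ is the union of $\Gamma'$ with a subset of $W(K)$. Counting by the size of that subset gives

$$u_k\le\sum_{i=0}^{\tau}\binom\tau i b_{k-i},\tag{10}$$

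where $b_j=0$ for $j<0$. Inserting the first inequality and applying (2) $\tau$ times proves the second. □

The choice $t=0$, $z=0$ is the global nestedness of Theorem 2. Beyond that case, every value $1\le b_s<\binom ns$ gives equality in (8) for exactly one pair $(a,z)$ with $z\ge1$. Indeed, as $z$ ranges over $[1,n-s+1)$, the right-hand side ranges over $\big[\binom{n-a-1}{s-a-1},\binom{n-a}{s-a}\big)$.

The case $a=0$ has a simple consequence for proportions. Let $q_k$ be the proportion of supports of size $k$ for which OMP is $t$-optimal. Let $q_k^*\le q_k$ be the proportion for which it is also $t$-optimal on all subsets. Finally, let

$$\pi_k\triangleq1-\binom nk\Big/\binom Nk\le\frac{\tau k}N,$$

with equality when $t=0$.

**Theorem 7** (Nestedness of success rates)**.** *Let $1\le k\le s\le n$ and assume that $q_s>\pi_s$. With $\alpha=(q_s-\pi_s)/(1-\pi_s)$,*

$$q_k^*\ge\alpha^{k/s}\qquad\text{and}\qquad q_k\ge\pi_k+(1-\pi_k)\,\alpha^{k/s}.$$

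*Proof.* We have $b_s=(1-\alpha)\binom ns=G(n,s,z)$ for some $0\le z<n-s+1$. Put $\theta=z-\lfloor z\rfloor$ and $\ell=n-\lfloor z\rfloor\ge s$. Then

$$\alpha_k\triangleq1-\frac{G(n,k,z)}{\binom nk}=\Big(1-\frac{\theta k}\ell\Big)\prod_{i=0}^{k-1}\frac{\ell-i}{n-i}.\tag{11}$$

The factors of the product are positive and nonincreasing in $i$. Bernoulli's inequality gives $1-\theta k/\ell\ge(1-\theta s/\ell)^{k/s}$. Hence $\alpha_k\ge\alpha_s^{k/s}=\alpha^{k/s}$, and the first bound in (9) gives the claim on $q_k$. Replacing $n$ by $N$ replaces $\ell$ by $\ell+\tau$ and decreases no factor of (11). So the second bound in (9) gives $q_k^*\ge\alpha_k$. □

We can also bound the number of counterexamples to local nestedness, with no hypothesis on the dictionary.

**Theorem 8** (Almost local nestedness)**.** *For $1\le s\le n$, at most a proportion $\pi_s$ of the supports of size $s$ are such that OMP is $t$-optimal for the support but not for all its subsets.*

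*Proof.* This is clear if $q_s\le\pi_s$. Otherwise Theorem 6 applies with $a=0$ and gives $b_k\le\binom nk$ for $k\le s$. By (10),

$$u_s-b_s\le\sum_{i=1}^\tau\binom\tau i\binom n{s-i}=\binom Ns-\binom ns.\qquad\square$$

These proofs use the algorithm only through Theorem 5, so they extend to related properties.

**Theorem 9** (Robust nestedness for the ERC and General MP)**.** *Theorems 6, 7 and 8 remain true if $t$-optimality for $\Gamma$ is replaced by any one of the following properties:*

1. *$\mathbf\Phi_\Gamma$ has full column rank and satisfies the ERC (with $t=0$).*
2. *A given General MP algorithm selects at most $t$ distinct atoms outside $\Gamma$ on every signal in $\operatorname{span}(\mathbf\Phi_\Gamma)$.*
3. *There is no vector of support exactly $\Gamma$ on which OMP selects $t+1$ atoms outside $\Gamma$ before meeting any tie.*

*Proof.* The first property is $0$-optimality. For the other two, let $W(K)$ consist of the first $\tau$ wrong atoms of an offending run, and let $\Gamma\supseteq K$ avoid $W(K)$. For the second property, the same run shows that $\Gamma$ fails. For the third, add small nonzero coefficients on $\Gamma\setminus K$. For a fixed set of selected atoms, the residual depends continuously on the signal. The finitely many strict comparisons that led to the selection of $W(K)$ therefore persist, and $\Gamma$ fails. □

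The third property holds whenever OMP recovers every vector of support exactly $\Gamma$ within $|\Gamma|+t$ iterations. In that version, the hypothesis involves only vectors with exactly $s$ nonzero coefficients.

### 4.3. Dictionaries that attain the bounds

We first build dictionaries whose failing supports can be read from an ultrametric matrix.

**Theorem 10** (Prescribed failures)**.** *Let $\mathbf C$ be a strictly ultrametric $n\times n$ matrix with unit diagonal, and let $T>\tau+1$. Put $W=[n+1,N]$ and $\mu(A)=\mathbf 1^T\mathbf C_A^{-1}\mathbf 1$ for $A\subseteq[1,n]$, with $\mu(\emptyset)=0$. There is a normalized dictionary such that:*

1. *OMP is $t$-optimal for every support that meets $W$;*
2. *OMP is optimal for every $\Gamma\subseteq[1,n]$ with $\mu(\Gamma)<T$;*
3. *every $\Gamma\subseteq[1,n]$ with $\mu(\Gamma)>T$ fails.*

*Proof.* Put $\varepsilon=T-\tau-1$, $g=\tau/(\tau+\varepsilon)$ and $\sigma^2=(1-g)T$. Take orthonormal vectors $\mathbf e_0$ and $\mathbf e_w$, $w\in W$. In their orthogonal complement, take vectors $\boldsymbol\xi_1,\dots,\boldsymbol\xi_n$ with Gram matrix $\mathbf C$. For $w\in W$ and $i\le n$, define

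$$\boldsymbol\varphi_w=\mathbf e_0+\sqrt\varepsilon\,\mathbf e_w,\qquad\mathbf p=\frac1{\tau+\varepsilon}\sum_{w\in W}\boldsymbol\varphi_w,\qquad\boldsymbol\varphi_i=\mathbf p+\sigma\boldsymbol\xi_i.$$

We have $\|\mathbf p\|^2=g$ and $\langle\mathbf p,\boldsymbol\varphi_w\rangle=1$. The atoms are linearly independent, so OMP always returns the correct vector. They all have squared norm $1+\varepsilon=g+\sigma^2$. A common rescaling normalizes them without affecting OMP, and we omit it.

Let $A\subseteq[1,n]$ and $i\in[1,n]\setminus A$, and put $\mathbf H=\mathbf C_{A\cup\{i\}}^{-1}$. The projection of $\boldsymbol\xi_i$ on the span of $(\boldsymbol\xi_l)_{l\in A}$ has coefficients $c_l=-H_{il}/H_{ii}$. By Theorem 3, they are nonnegative and their sum $S$ is less than $1$. The projection of $\boldsymbol\varphi_i$ on $\operatorname{span}(\mathbf\Phi_{A\cup W})$ is $\sum_lc_l\boldsymbol\varphi_l+(1-S)\mathbf p$. Its coefficients on the atoms have $\ell_1$ norm $S+g(1-S)<1$, so $A\cup W$ satisfies the ERC. Consequently, on any support $\Gamma$, OMP selects only atoms of $\Gamma\cup W$. This proves the first claim.

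Now let $\emptyset\ne\Gamma\subseteq[1,n]$, $\mu=\mu(\Gamma)$ and $\mathbf v=\mathbf C_\Gamma^{-1}\mathbf 1$. The entries of $\mathbf v$ are positive by Theorem 3. The Gram matrix of $\mathbf\Phi_\Gamma$ is $g\mathbf 1\mathbf 1^T+\sigma^2\mathbf C_\Gamma$, which maps $\mathbf v$ to $(g\mu+\sigma^2)\mathbf 1$. So for $w\in W$,

$$\|\mathbf\Phi_\Gamma^\dagger\boldsymbol\varphi_w\|_1=\frac\mu{g\mu+(1-g)T}.$$

If $\mu<T$, this is less than $1$. Theorem 1 applied to the dictionary $\mathbf\Phi_{\Gamma\cup W}$ then proves the second claim.

If $\mu>T$, run OMP on $\mathbf y=\mathbf\Phi_\Gamma\mathbf v$, which has correlation $\mu$ with each atom of $W$. Suppose that the atoms selected so far form a set $J\subset W$ of size $j$, with $0\le j\le t$. The residual is $\mathbf y-\frac\mu{j+\varepsilon}\sum_{w\in J}\boldsymbol\varphi_w$. Its correlation with each atom of $W\setminus J$ is $\lambda=\mu\varepsilon/(j+\varepsilon)$. Its correlation with each atom of $\Gamma$ is

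$$\frac{\tau-j}{\tau+\varepsilon}\lambda+\sigma^2=\lambda-(1-g)(\mu-T),$$

which lies in $(0,\lambda)$. So the next atom also belongs to $W$. By induction OMP selects all $\tau$ atoms of $W$, and $\Gamma$ fails. □

**Theorem 11** (Sharpness)**.** *Let $a,z\ge0$ be integers with $a+z\le n$. Put $h_0=\max(1,t+2-a)$ and $k_0=a+(h_0^2-1)^2+2$. There is a normalized dictionary for which the inequalities (9) hold at every size $k\le n$, with*

$$b_k=G(n-a,k-a,z)\ \text{ for }k\ge k_0,\qquad u_k=G(N-a,k-a,z)\ \text{ for }k\ge k_0+\tau.$$

*There is also a normalized dictionary with $q_k=\pi_k$ and $q_k^*=0$ for all $2t+4\le k\le n$.*

*Proof.* Partition $[1,n]$ into sets $Z$, $O$, $R$ with $|Z|=a$ and $|O|=z$. Choose $h>h_0$ close enough to $h_0$ that

$$k_0-a>\max\big(h^2,(h^2-1)^2+1\big).\tag{12}$$

Let $\mathbf C$ have unit diagonal. For $i\ne j$, set $C_{ij}=0$ if $i$ or $j$ is in $Z$, $C_{ij}=1/h$ if both are in $R$, and $C_{ij}=1/(h+1)$ otherwise. This matrix is strictly ultrametric. We apply Theorem 10 with $T=a+h>\tau+1$.

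Let $\Gamma\subseteq[1,n]$ have $l$ elements in $O$ and $j$ elements in $R$. Then $\mu(\Gamma)=|\Gamma\cap Z|+\mu'$, where $\mu'=\mu(\Gamma\setminus Z)$. If $l+j=0$, then $\mu'=0$. Otherwise, $\mathbf C_{\Gamma\setminus Z}-\mathbf 1\mathbf 1^T/(h+1)$ is block diagonal, with blocks $\frac h{h+1}\mathbf I_l$ and $\frac{h-1}h\mathbf I_j+\frac1{h(h+1)}\mathbf 1\mathbf 1^T$. The Sherman–Morrison formula gives

$$\frac1{\mu'}=\frac1{h+1}+\frac1{h(h+1)D},\qquad D=\frac l{h^2}+\frac j{j+h^2-1}.$$

So $\mu'<h+1$ always, and $\mu'<h$ if $l=0$. Hence $\mu(\Gamma)<T$ unless $\Gamma$ contains $Z$ and meets $O$.

Conversely, suppose that $\Gamma$ contains $Z$, meets $O$ and has size at least $k_0$. Then $\mu(\Gamma)>T$ is equivalent to $D>1$, that is, to

$$l(j+h^2-1)>h^2(h^2-1).$$

If $j=0$, this holds because $l>h^2$ by (12). If $j\ge1$, the left-hand side is at least $l+j+h^2-2$, which exceeds $h^2(h^2-1)$ by (12).

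So every failing support avoids $W$, contains $Z$ and meets $O$, and every such support of size at least $k_0$ fails. Counting with (1) gives the claims on $b_k$. A support with a failing subset must contain $Z$ and meet $O$. For $k\ge k_0+\tau$ the converse holds, as one sees by removing $W$. This gives the claims on $u_k$.

For the last statement, apply Theorem 10 with $\mathbf C=\mathbf I$ and $T=\tau+3/2$. The failing supports are the subsets of $[1,n]$ of size at least $\tau+2$, and every support of size at least $2\tau+2$ contains one. □

For $t=0$, we have $k_0=11$ when $a=0$ and $k_0=a+2$ otherwise. In the ranges of $k$ covered by Theorem 11, both bounds of Theorem 6 are thus exact for every integer $z$. For real $z\ge1$, they are within a factor $z/\lfloor z\rfloor<2$ of the best possible, by the concavity of $G$ in $z$. The last dictionary shows that, for $s\ge2t+4$, Theorem 8 is exact and the threshold $\pi_s$ of Theorem 7 cannot be lowered.

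These dictionaries are linearly independent, but they can be made overcomplete when $N$ is large. Fix $a$, $t$ and $s$. For supports of size at most $s$, the proof of Theorem 10 needs only rank conditions and strict inequalities on at most $s+\tau+1$ atoms at a time. The corresponding Gram matrices belong to a finite list that does not depend on $N$. The conclusions therefore survive any sufficiently small entrywise perturbation of the Gram matrix, uniformly in $N$. By the Johnson–Lindenstrauss lemma [20], one can take $M=O(\log N)$, with a constant depending on $a$, $t$ and $s$.

## 5. CONCLUSION

Global nestedness is the endpoint of a family of inequalities that relate the numbers of failing supports of different sizes. They hold for every dictionary, allow any number of wrong atoms, and extend to the ERC and General MP. When $s$ is small compared with $N/(t+1)$, success on a fixed proportion of the supports of size $s$ already forces success on almost all much smaller supports. In the same regime, counterexamples to local nestedness are rare.

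Two questions remain open. We have not determined the exact bounds for non-integer $z$, or for sizes below those of Theorem 11. Also, our results count supports on which all signals are recovered, so they do not compare success probabilities under a given distribution of the coefficients.
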